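# Thinness of convex sets and randomly constrained quasi-equilibrium problems in irreducible symmetric spaces of higher rank

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper concerns the coercivity conditions used to solve equilibrium problems in noncompact Hadamard manifolds. Let $E$ be an $n$-dimensional irreducible symmetric space of noncompact type and of rank at least two. We prove a Harnack inequality for convex functions on $E$. It implies that a closed convex set which misses the center of a ball of volume $V$ meets that ball in volume at most $AV^{1-1/(256n)}$, where $A$ depends only on $E$. We deduce that any $256n$ proper closed convex sets, rotated independently and uniformly about a point, almost surely have compact intersection. Abstract generalized vector quasi-equilibrium problems constrained by this intersection are then solvable under the usual convexity and continuity assumptions, with no coercivity condition. We also treat a class of moving constraints, and mixed variational inequalities with randomly rotated convex terms. The orders in $n$ of $1/(256n)$ and $256n$ cannot be improved in general. In every other symmetric Hadamard manifold, no fixed number of constraints suffices.

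**MSC:** 53C35; 52A55; 90C33; 49J40; 60D05

**Keywords:** Hadamard manifold; symmetric space; convex set; Harnack inequality; quasi-equilibrium problem; coercivity

## 1 Introduction

Given a set $F$ and a real bifunction $f$ on it, the scalar equilibrium problem (for short, SEP) asks for a point $\hat x\in F$ with $f(\hat x,y)\ge 0$ for all $y\in F$. Since the work of Fan [1] and of Blum and Oettli [2], existence theorems for SEP have rested on convexity, continuity and compactness. When $F$ is not compact, the last assumption is replaced by a coercivity condition, which keeps approximate solutions from escaping to infinity.

This scheme has been carried over to Hadamard manifolds. Németh [3] treated variational inequalities, Colao et al. [4] treated SEP, and Batista et al. [5] treated vector problems. Lu and Wang [6] introduced the abstract generalized vector quasi-equilibrium problem (for short, AGVQEP) and solved it under either of two coercivity conditions. Later existence theorems, such as those of Bento et al. [7] and Kohsaka [8], also assume compactness or control at infinity. Meanwhile, Kristály et al. [9] showed that several hypotheses used in this area force the manifold to be flat. It is therefore natural to ask whether the geometry of a curved space can itself supply coercivity.

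In Euclidean and real hyperbolic spaces, half-spaces stand in the way. A half-space fills half of every ball centered on its boundary, and any number of randomly rotated half-spaces have unbounded intersection with positive probability (see Wendel [10] for the Euclidean case). Anderson [11] constructed convex sets with prescribed ideal boundary whenever the curvature is negatively pinched.

The purpose of this paper is to show that irreducible symmetric spaces of noncompact type and rank at least two behave in the opposite way. The basic example is the space of positive definite $q\times q$ matrices of determinant one, $q\ge3$, with the affine-invariant metric. In such a space, of dimension $n$, we prove that
$$\operatorname{vol}(D\cap B)\le A\operatorname{vol}(B)^{1-1/(256n)} \tag{1.1}$$
for every closed convex set $D$ and every ball $B$ whose center is not an interior point of $D$. The estimate behind (1.1) shows that $256n$ independently rotated proper closed convex constraints almost surely imply the coercivity condition of [6], whatever their shapes.

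The closest earlier result is due to Kleiner and Leeb [12]: in these spaces, no nonempty proper closed convex set is invariant under a Zariski dense group of isometries (see also Quint [13]). They raised the general question whether sufficiently large convex sets are rigid. Inequality (1.1) gives an answer when size is measured by volume, and it needs no group action. It resembles the growth gap for discrete subgroups of infinite covolume that Leuzinger [14] derived from property (T). Kapovich et al. [15] and Hirai [16] described the coercivity and boundedness of a given convex function through its asymptotic slopes. For particular likelihood functions, it is known that a bounded number of generic observations ensures the existence of an estimator; see Auderset et al. [17] and Derksen and Makam [18]. Our proof borrows the reduction to rank one along a reduced word from Bott and Samelson [19] and Gindikin and Karpelevich [20], and applies it to arbitrary convex functions.

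Section 2 collects notation and auxiliary results. Section 3 contains the Harnack inequality and the thinness theorem. In Section 4, we apply them to AGVQEP and characterize the symmetric Hadamard manifolds in which random constraints yield coercivity. Section 5 deals with the mixed variational inequality problem (for short, MVIP), and Section 6 concludes the paper.

## 2 Preliminaries

This section fixes the notation and prepares the main proof. For convexity in nonpositive curvature we refer to [21, 22], and for symmetric spaces and root systems to [23–26].

Let $E$ be a Hadamard manifold of finite dimension $n\ge1$, with distance $d$, Riemannian volume $\operatorname{vol}$, closed balls $B(x,t)$ and a base point $o$. Convexity always means geodesic convexity. A subset of $E$ is *proper* if it differs from $E$. For a nonempty proper closed convex set $D$, put
$$\delta(D)=d(o,E\setminus D).$$
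The function $d(\cdot,D)$ is convex and $1$-Lipschitz. If $p\notin D$, it increases at unit rate along the ray that starts at the projection of $p$ onto $D$ and passes through $p$.

The *ideal boundary* $\partial_\infty D$ is the set of unit vectors $v\in T_oE$ for which $d(\exp_o tv,D)$ is bounded for $t\ge0$. By convexity, $d(\exp_o tv,D)\le d(o,D)$ for such $v$ and all $t\ge0$.

Let $W$ be a nonempty set, and let $H:E\rightrightarrows E$, $C:E\rightrightarrows W$ and $\psi:E\times E\rightrightarrows W$. AGVQEP asks for $\hat x\in E$ such that
$$\hat x\in H(\hat x)\quad\text{and}\quad \psi(\hat x,y)\not\subseteq C(\hat x),\quad\forall y\in H(\hat x).$$
The usual convexity and continuity assumptions are the following.

- (A1) $H$ has nonempty convex values, each set $\{x:y\in H(x)\}$ is open, and $\{x:x\notin H(x)\}$ is open.
- (A2) $\psi(x,x)\not\subseteq C(x)$ for each $x$.
- (A3) $\{y:\psi(x,y)\subseteq C(x)\}$ is convex for each $x$.
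- (A4) $\{x:\psi(x,y)\subseteq C(x)\}$ is open for each $y$.

**Lemma 2.1** ([6, Corollary 3.2]) *Assume (A1)–(A4), and let $Z\subseteq E$ be nonempty and compact. Suppose that each nonempty finite set $N\subseteq E$ lies in a compact convex set $E_N$ with the following property: for every $x\in E_N\setminus Z$ there is $y\in E_N\cap H(x)$ such that $x\notin H(x)$ or $\psi(x,y)\subseteq C(x)$. Then AGVQEP has a solution in $Z$.*

Now let $E$ be symmetric. We write $G$ for the identity component of its isometry group, $K$ for the stabilizer of $o$ in $G$, and $\mu$ for the Haar probability measure of $K$. Elements of $K$ are called *rotations*.

**Definition 2.1** We call $E$ *irreducible of higher rank* iff it is an irreducible symmetric space of noncompact type whose rank $r$ is at least two.

From now on, $E$ is irreducible of higher rank, except in Theorem 4.3. Let $\mathfrak a\subseteq T_oE$ be tangent to a maximal flat, and put $x_a=\exp_o a$ for $a\in\mathfrak a$. We regard the restricted roots as vectors in $\mathfrak a$ and use the following notation.

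- $\Sigma$, $\Sigma^+$ and $\Delta$ are the sets of roots, positive roots and simple roots, and $\mathfrak a^+$ is the closed positive chamber.
- $\Sigma_0$ is the reduced root system of indivisible roots, and $\Sigma_0^+=\Sigma_0\cap\Sigma^+$.
- $\nu_\alpha$ is the multiplicity of $\alpha$, with $\nu_{2\alpha}=0$ if $2\alpha\notin\Sigma$.
- $\hat\alpha=\alpha/\|\alpha\|$, $\alpha^\vee=2\alpha/\|\alpha\|^2$ and $\kappa=\min_{\alpha\in\Sigma}\|\alpha\|$.
- $s_\alpha$ is the reflection in $\alpha^\perp\subseteq\mathfrak a$, and $\pi_\alpha$ is the orthogonal projection onto $\alpha^\perp$.
- $\mathcal W$ is the Weyl group, $w_0$ its longest element, and $h$ its Coxeter number. Since $r\ge2$, we have $h\ge3$.
- $M$ and $K_\alpha$ are the subgroups of $K$ that fix $\mathfrak a$ and $\alpha^\perp$ pointwise, respectively.

The next two lemmas list standard facts.

**Lemma 2.2** ([15, 23–25])

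(i) *Each $x\in E$ equals $kx_a$ for some $k\in K$ and a unique $a=a(x)\in\mathfrak a^+$. The mapping $a(\cdot)$ is $1$-Lipschitz, and $\|a(x)\|=d(o,x)$. In these coordinates, the volume is a constant multiple of $\prod_{\alpha\in\Sigma^+}(\sinh\langle\alpha,a\rangle)^{\nu_\alpha}\,d\mu(k)\,da$.*

(ii) *The group $\mathcal W$ acts irreducibly on $\mathfrak a$ and preserves multiplicities, and its elements are induced by rotations. We have $\dim K/M=\sum_{\alpha\in\Sigma^+}\nu_\alpha=n-r$. All roots have length at most $2\kappa$, and all sectional curvatures are at least $-4\kappa^2$.*

(iii) *For $\alpha\in\Delta$, the flat $\exp_o\mathfrak a$ lies in a totally geodesic Riemannian product $\alpha^\perp\times Y_\alpha$. Here $Y_\alpha$ is a rank one symmetric space through $o$, tangent to $\alpha$, of dimension $1+\nu_\alpha+\nu_{2\alpha}$ and curvature at most $-\|\alpha\|^2$. The group $K_\alpha$ preserves this product. It acts trivially on the first factor and transitively on the unit sphere of $T_oY_\alpha$, where $\hat\alpha$ has stabilizer $M$.*

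(iv) *Let $P$ be the minimal parabolic subgroup determined by $\Sigma^+$. Then $G/P=K/M$, and $Pw_0P$ is dense in $G$. For $\alpha\in\Delta$, the set $K_\alpha P$ is a subgroup containing $Ps_\alpha P$.*

Split $\Delta$ into two sets $\Delta_1,\Delta_2$, each consisting of mutually orthogonal roots. This is possible because the Dynkin diagram is a tree. Let $\alpha_1,\dots,\alpha_\ell$ be the sequence obtained by listing $\Delta_1,\Delta_2,\Delta_1,\dots$ in turn, with $h$ blocks in all.

**Lemma 2.3** ([26, Chapters V and VI], [27])

(i) *The word $s_{\alpha_1}\cdots s_{\alpha_\ell}$ is a reduced expression for $w_0$. Hence the roots $s_{\alpha_1}\cdots s_{\alpha_{j-1}}\alpha_j$, $1\le j\le\ell$, run once through $\Sigma_0^+$.*

(ii) *In a reduced irreducible root system with Coxeter number $h$, the highest root has height $h-1$. Every other positive root remains a root after a suitable simple root is added to it.*

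Put
$$\omega(x)=\sum_{\alpha\in\Sigma^+}\nu_\alpha\langle\alpha,a(x)\rangle,\qquad R(x)=\frac{\omega(x)}{256\kappa(n-2)},\qquad \beta=\frac{n-1}{n}\,\kappa,\qquad m_0=256n .$$
By irreducibility, $\sum_{\alpha\in\Sigma_0^+}\langle\hat\alpha,a\rangle^2=(\ell/r)\|a\|^2\ge\|a\|^2$. Thus $\omega(x)\ge\kappa d(o,x)$, and therefore
$$R(x)\ge\frac{d(o,x)}{256n},\qquad m_0\beta R(x)=\frac{n-1}{n-2}\,\omega(x)\ge\omega(x)+\frac{\kappa\, d(o,x)}{n-2}. \tag{2.1}$$
By Lemma 2.2(i), $\omega$ is Lipschitz, and
$$\int_E e^{-\omega(x)-\varepsilon d(o,x)}\,d\operatorname{vol}(x)<\infty,\quad\forall\varepsilon>0. \tag{2.2}$$

The following lemma uses the construction of Bott and Samelson [19]. Each compact group carries its Haar probability measure.

**Lemma 2.4** *There is a constant $A_0$, depending only on $E$, such that every continuous right $M$-invariant function $u:K\to[0,\infty)$ satisfies*
$$\int_K u\,d\mu\le A_0\int_{K_{\alpha_1}}\!\!\cdots\int_{K_{\alpha_\ell}}u(k_1\cdots k_\ell)\,dk_\ell\cdots dk_1 .$$

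*Proof* The group $M^\ell$ acts freely on $K_{\alpha_1}\times\dots\times K_{\alpha_\ell}$ by
$$(k_1,\dots,k_\ell)\cdot(g_1,\dots,g_\ell)=(k_1g_1,\ g_1^{-1}k_2g_2,\ \dots,\ g_{\ell-1}^{-1}k_\ell g_\ell).$$
The quotient $X$ is a compact manifold, and the product Haar measure descends to a smooth positive density on it. By Lemmas 2.2 and 2.3(i),
$$\dim X=\sum_{j=1}^{\ell}(\nu_{\alpha_j}+\nu_{2\alpha_j})=\sum_{\alpha\in\Sigma^+}\nu_\alpha=\dim K/M .$$
Multiplication induces a smooth mapping $\Theta:X\to K/M$. Since each $K_\alpha P$ is a group containing $P$, we have
$$K_{\alpha_1}\cdots K_{\alpha_\ell}P=(K_{\alpha_1}P)\cdots(K_{\alpha_\ell}P)\supseteq Pw_0P .$$
So the image of $\Theta$ is dense as well as compact, and $\Theta$ is onto. The area formula now gives the result, with $A_0$ the maximum of the absolute Jacobian of $\Theta$. $\square$

**Lemma 2.5** *Let $Y$ be a Hadamard manifold of dimension at least two and curvature at most $-\kappa^2$. Let $f:Y\to\mathbb R$ be convex and $1$-Lipschitz, and let $y\in Y$ and $t\ge0$. Then*
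$$\int e^{-\beta f(\exp_y tv)}\,dv\le n\,e^{-\beta f(y)},$$
*where $dv$ is the uniform probability measure on the unit sphere of $T_yY$.*

*Proof* For $s>0$, let $U_s$ be the set of unit vectors $v$ such that $\exp_y tv$ lies in the closed convex set $D_s=\{f\le f(y)-s\}$. Suppose that $U_s\neq\emptyset$, and let $p$ be the projection of $y$ onto $D_s$. Then $d(y,p)\ge s$.

For $z\in D_s\setminus\{p\}$, the triangle $ypz$ has angle at least $\pi/2$ at $p$. Its comparison triangle $\bar y\bar p\bar z$ in curvature $-\kappa^2$ has angles at least as large. Hence the side $\bar y\bar z$ meets the perpendicular to $\bar y\bar p$ at $\bar p$. By the formula for the angle of parallelism, the angle at $\bar y$, and so the angle at $y$, is at most $2\arctan e^{-\kappa s}$.

In a sphere of dimension at least one, a cap of angular radius $\theta\le\pi/2$ has normalized measure at most $\theta/\pi$. Thus $U_s$ has measure at most $e^{-\kappa s}$, and
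$$\int e^{\beta(f(y)-f(\exp_y tv))}\,dv\le1+\int_0^\infty\beta e^{\beta s}e^{-\kappa s}\,ds=\frac{\kappa}{\kappa-\beta}=n. \qquad\square$$

Define the linear mapping $T=\pi_{\alpha_1}\cdots\pi_{\alpha_\ell}$ of $\mathfrak a$. In rank one, the corresponding mapping is zero. The next lemma is the point at which higher rank is needed.

**Lemma 2.6** *For each $a\in\mathfrak a^+$, the convex hull of $\mathcal W Ta$ contains the ball $\{z\in\mathfrak a:\|z\|\le R(x_a)\}$.*

*Proof* For $u,z\in\mathfrak a$, let $Q(u,z)$ be the average of $|\langle wu,z\rangle|$ over $w\in\mathcal W$, and put $Q(z)=\max_{\alpha\in\Sigma}Q(\hat\alpha,z)$. We proceed in three steps.

*Step 1.* We show that
$$Q(u,z)\ge\frac{Q(z)}{2\sqrt2}\quad\text{whenever }\|u\|=1. \tag{2.3}$$
Choose $\alpha$ with $Q(\hat\alpha,z)=Q(z)$. The orbit $\mathcal W\alpha$ is a root system spanning $\mathfrak a$. Its Dynkin diagram is a forest, so it contains $j\ge r/2$ mutually orthogonal roots. Let $e_1,\dots,e_j$ be the corresponding unit vectors, and let $\Pi$ be the orthogonal projection onto their span. For each $\epsilon\in\{\pm1\}^j$, the group $\mathcal W$ contains the mapping $s_\epsilon$ that sends $e_i$ to $\epsilon_ie_i$ and fixes $\ker\Pi$.

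Choose $w,w'\in\mathcal W$ and $\epsilon$ independently and uniformly. Then $Q(u,z)=\mathbb E|\langle s_\epsilon wu,w'z\rangle|$, and
$$\langle s_\epsilon wu,w'z\rangle=c+\sum_{i=1}^j\epsilon_i\langle e_i,wu\rangle\langle e_i,w'z\rangle,$$
where $c$ does not depend on $\epsilon$. The sum is odd in $\epsilon$, so deleting $c$ does not increase the mean absolute value. We apply Khinchin's inequality $\mathbb E|\sum_i\epsilon_it_i|\ge(\frac12\sum_it_i^2)^{1/2}$ (see [28]), and then Jensen's inequality in $w'$. Since $\mathbb E|\langle e_i,w'z\rangle|=Q(z)$ for each $i$, this gives
$$Q(u,z)\ge\frac1{\sqrt2}\,\mathbb E\Big(\sum_i\langle e_i,wu\rangle^2\langle e_i,w'z\rangle^2\Big)^{1/2}\ge\frac{Q(z)}{\sqrt2}\,\mathbb E\|\Pi wu\| .$$
By irreducibility, $\mathbb E\|\Pi wu\|\ge\mathbb E\|\Pi wu\|^2=j/r\ge1/2$. This proves (2.3).

*Step 2.* Put $\lambda(z)=\sum_{\alpha\in\Sigma_0^+}|\langle\alpha^\vee,z\rangle|$. We show that
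$$\lambda(Ta)\ge\tfrac18\lambda(a). \tag{2.4}$$
On $\mathfrak a^+$ we have $\lambda(z)=\langle\zeta,z\rangle$, where $\zeta=\sum_{\alpha\in\Sigma_0^+}\alpha^\vee$. For $\gamma\in\Delta$, the reflection $s_\gamma$ permutes the positive coroots other than $\gamma^\vee$, and hence $\langle\zeta,\gamma\rangle=2$.

By Lemma 2.3(ii), applied to the coroots, each simple coroot starts an increasing chain of $h-1$ positive coroots. Its coefficient in $\zeta$ is therefore at least $h-1$, so that
$$\lambda(z)\ge(h-1)\sum_{\gamma\in\Delta}\langle\gamma^\vee,z\rangle,\quad\forall z\in\mathfrak a^+.$$
Distinct simple roots have nonpositive scalar product, so $\pi_\gamma$ maps $\mathfrak a^+$ into itself for each $\gamma\in\Delta$. The product of the projections in a block $\Delta_i$ sends $z\in\mathfrak a^+$ to $z'=z-\frac12\sum_{\gamma\in\Delta_i}\langle\gamma^\vee,z\rangle\gamma$, and
$$\lambda(z')=\lambda(z)-\sum_{\gamma\in\Delta_i}\langle\gamma^\vee,z\rangle\ge\Big(1-\frac1{h-1}\Big)\lambda(z).$$
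There are $h$ blocks, and $(1-\frac1{h-1})^h\ge\frac18$ for $h\ge3$. This proves (2.4).

*Step 3.* The function $\lambda$ is $\mathcal W$-invariant, so averaging gives $\lambda(z)=\sum_{\alpha\in\Sigma_0^+}\|\alpha^\vee\|Q(\hat\alpha,z)$. With $\Lambda=\sum_{\alpha\in\Sigma_0^+}\|\alpha^\vee\|$, inequality (2.3) yields
$$\frac{\Lambda Q(z)}{2\sqrt2}\le\lambda(z)\le\Lambda Q(z).$$
Together with (2.4), this shows that $Q(Ta)\ge Q(a)/(16\sqrt2)$.

Let $u$ be a unit vector. The numbers $\langle u,wTa\rangle$, $w\in\mathcal W$, have mean zero, so their maximum is at least half of their mean absolute value. By (2.3),
$$\max_{w\in\mathcal W}\langle u,wTa\rangle\ge\tfrac12Q(u,Ta)\ge\frac{Q(Ta)}{4\sqrt2}\ge\frac{Q(a)}{128}.$$
The same averaging, applied to $z\mapsto\sum_{\alpha\in\Sigma^+}\nu_\alpha|\langle\alpha,z\rangle|$, gives
$$\omega(x_a)=\sum_{\alpha\in\Sigma^+}\nu_\alpha\|\alpha\|Q(\hat\alpha,a)\le2\kappa(n-2)Q(a).$$
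Hence the support function of $\mathcal WTa$ is at least $R(x_a)$ at every unit vector, and the lemma follows. $\square$

## 3 Harnack inequality and thinness of convex sets

In this section, we compare the values of a convex function on a distant orbit of $K$ with its maximum on a ball. The first theorem has the form of a weak Harnack inequality for $e^{-\beta f}$: an average is bounded by a multiple of a minimum.

**Theorem 3.1** *Let $E$ be irreducible of higher rank. There is a constant $A_1$, depending only on $E$, such that, for every convex $1$-Lipschitz function $f:E\to\mathbb R$ and every $x\in E$,*
$$\int_Ke^{-\beta f(kx)}\,d\mu(k)\le A_1\min_{y\in B(o,R(x))}e^{-\beta f(y)} .$$

*Proof* We may assume that $x=x_a$ with $a\in\mathfrak a^+$. Let $\alpha\in\Delta$ and $z\in\mathfrak a$. By Lemma 2.2(iii), the orbit $K_\alpha x_z$ is a sphere, possibly of radius zero, with center $x_{\pi_\alpha z}$ in the totally geodesic submanifold $\{\pi_\alpha z\}\times Y_\alpha$. The Haar measure of $K_\alpha$ induces the uniform measure on the directions at that center. Applying Lemma 2.5 to $f\circ g$, we get
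$$\int_{K_\alpha}e^{-\beta f(gkx_z)}\,dk\le n\,e^{-\beta f(gx_{\pi_\alpha z})},\quad\forall g\in K. \tag{3.1}$$

Fix $g\in K$. The function $k\mapsto e^{-\beta f(gkx_a)}$ is right $M$-invariant. We apply Lemma 2.4 to it, and then use (3.1) to integrate in $k_\ell,k_{\ell-1},\dots,k_1$, in this order. Since $\mu$ is left invariant, we obtain
$$\int_Ke^{-\beta f(kx_a)}\,d\mu(k)\le A_0n^\ell\, e^{-\beta f(gx_{Ta})},\quad\forall g\in K. \tag{3.2}$$

Now let $y\in B(o,R(x))$, and write $y=k'x_z$ with $k'\in K$, $z\in\mathfrak a$ and $\|z\|\le R(x)$. The function $z'\mapsto f(k'x_{z'})$ is convex on the Euclidean space $\mathfrak a$. By Lemma 2.6, there is $w\in\mathcal W$ with $f(y)\le f(k'x_{wTa})$. The point $k'x_{wTa}$ has the form $gx_{Ta}$ with $g\in K$. So (3.2) proves the theorem with $A_1=A_0n^\ell$. $\square$

We now come to the main geometric result.

**Theorem 3.2** *Let $E$ be irreducible of higher rank, and let $D\subseteq E$ be a nonempty proper closed convex set. Then the following statements hold.*

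(i) *For every $x\in E$ and $s\ge0$,*
$$\mu\{k\in K:d(kx,D)\le s\}\le A_1e^{\beta(s+\delta(D)-R(x))}.$$

(ii) *There is a constant $A$, depending only on $E$, such that*
$$\operatorname{vol}(D\cap B(o,t))\le Ae^{\beta\delta(D)}\operatorname{vol}(B(o,t))^{1-1/(256n)},\quad\forall t>0.$$

(iii) *The upper box dimension of $\partial_\infty D$ is at most $n-1-1/(512n)$. In particular, $\partial_\infty D$ has measure zero in the unit sphere of $T_oE$.*

*Proof* (i) Let $f=d(\cdot,D)$ and $p\notin D$. There is a ray from $p$ along which $f$ increases at unit rate. Since also $f\ge0$, we have $\max_{B(o,t)}f\ge t-d(o,p)$ for all $t\ge0$. As $p$ is arbitrary, $\max_{B(o,R(x))}f\ge R(x)-\delta(D)$. The claim follows from Theorem 3.1 and Markov's inequality.

(ii) Rotations preserve the volume and the ball $B=B(o,t)$. By Fubini's theorem, part (i) and Hölder's inequality,
$$\begin{aligned}
\operatorname{vol}(D\cap B)&=\int_B\mu\{k:kx\in D\}\,d\operatorname{vol}(x)\\
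&\le A_1e^{\beta\delta(D)}\Big(\int_Ee^{-m_0\beta R}\,d\operatorname{vol}\Big)^{1/m_0}\operatorname{vol}(B)^{1-1/m_0}.
\end{aligned}$$
The last integral is finite by (2.1) and (2.2).

(iii) Let $0<\varepsilon<1$ and $t=(2\kappa)^{-1}\log(1/\varepsilon)$. Suppose that a unit vector $v'$ makes an angle at most $\varepsilon$ with some $v\in\partial_\infty D$. The curvature is at least $-4\kappa^2$, so Rauch's comparison theorem gives
$$d(\exp_otv',\exp_otv)\le\varepsilon\,\frac{\sinh2\kappa t}{2\kappa}\le\frac1{4\kappa}.$$
Hence $d(\exp_otv',D)\le d(o,D)+1/(4\kappa)$.

By (2.1), $\beta R\ge\kappa t/(256n)$ on the sphere of radius $t$ about $o$. Averaging (i) over this sphere, we find that the $\varepsilon$-neighborhood of $\partial_\infty D$ has measure at most a constant times $\varepsilon^{1/(512n)}$. The constant does not depend on $\varepsilon$, and the dimension bound follows. $\square$

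**Remark 3.1** If $o$ is not an interior point of $D$, then $\delta(D)=0$. Since $E$ is homogeneous, Theorem 3.2(ii) therefore gives (1.1). It also shows that finitely many proper closed convex sets never cover $E$. In particular, $E$ has no decomposition into two closed convex half-spaces.

**Remark 3.2** Theorem 3.2 differs from the rigidity theorems of Kleiner and Leeb [12] in three respects:

- (a) $D$ need not be invariant under any isometry;
- (b) its ideal boundary need not contain an apartment of the building at infinity;
- (c) the estimates hold at every finite scale, so they also constrain bounded convex sets.

The theorem does not address Question 1.5 of [12], which concerns convex subsets of spherical buildings.

**Remark 3.3** The order of the exponent $1/(256n)$ is optimal in general. For $q\ge4$, let $E$ be the space of positive definite $2$-planes in $\mathbb R^{2,q}$, with $o=\mathbb R^2$. Then $n=2q$, and rotations are induced by $SO(2)\times SO(q)$. For a unit vector $v\in\mathbb R^q$, the planes orthogonal to $v$ form a complete totally geodesic submanifold $E_v$ through $o$. It is the space of the same kind with $q-1$ in place of $q$.

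After scaling, the positive roots of $E$ are $e_1\pm e_2$, with multiplicity $1$, and $e_1,e_2$, with multiplicity $q-2$. By Lemma 2.2(i), the volumes of balls in $E$ and $E_v$ have exponential growth rates $\|(q,q-2)\|$ and $\|(q-1,q-3)\|$. The ratio of the second rate to the first is at least $1-1/(q-1)$. The closed $1$-neighborhood of $E_v$ is proper and convex, and packing it with unit balls centered on $E_v$ shows that it grows at least at the second rate. So, for these spaces, $1/(256n)$ cannot be replaced by any number larger than $2/(n-2)$.

The next corollary requires no Lipschitz assumption.

**Corollary 3.1** *Let $E$ be irreducible of higher rank, and let $\varphi:E\to\mathbb R\cup\{+\infty\}$ have closed convex sublevel sets. Let $x\in E$ and $c\in\mathbb R$, and suppose that $\mu\{k:\varphi(kx)\le c\}\ge\theta>0$. Then $\varphi(y)\le c$ whenever*
$$d(o,y)<R(x)-\beta^{-1}\log(A_1/\theta).$$

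*Proof* Let $D=\{\varphi\le c\}$. If $D\ne E$, then Theorem 3.2(i) gives $\delta(D)\ge R(x)-\beta^{-1}\log(A_1/\theta)$. $\square$

For a nonconstant convex function $\varphi:E\to\mathbb R$, let $L(\varphi)\in(0,+\infty]$ be its global Lipschitz constant, and put $\overline\varphi(t)=\max_{B(o,t)}\varphi$. If $l=(\varphi(p')-\varphi(p))/d(p,p')$ for two distinct points $p,p'$, then extending the geodesic from $p$ beyond $p'$ gives $\overline\varphi(t)\ge\varphi(p)+l(t-d(o,p))$ for large $t$. Thus
$$\liminf_{t\to\infty}\overline\varphi(t)/t\ge L(\varphi). \tag{3.3}$$

**Corollary 3.2** *Let $E$ be irreducible of higher rank, and let $\varphi:E\to\mathbb R$ be convex and nonconstant. Then, for almost every unit vector $v\in T_oE$,*
$$\lim_{t\to\infty}\frac{\varphi(\exp_otv)}t\ge\frac{L(\varphi)}{256n}.$$

*Proof* Let $l\in\mathbb R$, and suppose that the set $U$ of unit vectors for which the limit is at most $l$ has normalized measure $\theta>0$. By Fubini's theorem, some unit vector $v_0$ satisfies $\mu\{k:kv_0\in U\}\ge\theta$. By convexity, $\varphi(\exp_otv)\le\varphi(o)+lt$ for $v\in U$ and $t\ge0$. Corollary 3.1 and (2.1) now give a constant $c$ with
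$$\overline\varphi\big(t/(256n)-c\big)\le\varphi(o)+lt$$
for large $t$. By (3.3), $L(\varphi)\le256nl$. Letting $l$ range over the rationals completes the proof. $\square$

**Remark 3.4** One coercivity condition of [6, Corollary 3.5] requires a point $y_0$ with $f(x,y_0)<0$ for all $x$ outside a compact set. Suppose that $f$ is pseudomonotone, that is, $f(x,y)\ge0$ implies $f(y,x)\le0$. Suppose also that $f(y_0,\cdot)$ has closed convex sublevel sets and is positive somewhere. Then all exceptions to $f(x,y_0)<0$ lie in the proper closed convex set $\{x:f(y_0,x)\le0\}$. By Theorem 3.2, the inequality holds automatically outside an exponentially small proportion of each large ball about $o$.

## 4 Abstract generalized vector quasi-equilibrium problem

In this section, we show that boundedly many independently rotated constraints leave no feasible points near infinity. The constraints may move with $x$, as is required in a quasi-equilibrium problem. Put $\eta=1/(256n^2)$.

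**Definition 4.1** A mapping $S:E\rightrightarrows E$ is called *restrictive* iff there is $t_0\ge0$ such that, for each $x\in E$, the set $\bigcup_{x'\in B(x,1)}S(x')$ lies in a closed convex set $D_x$ that does not contain the ball $B(o,t_0+\eta d(o,x))$.

**Remark 4.1** A constant mapping whose value is a proper closed convex set is restrictive. More generally, let $S$ be Lipschitz for the Hausdorff distance, with nonempty closed convex values, none of which contains a given ball about $o$. Then $S$ is restrictive: take for $D_x$ the closed neighborhood of $S(x)$ whose radius is the Lipschitz constant.

**Theorem 4.1** *Let $E$ be irreducible of higher rank, let $m\ge256n$, and let $S_1,\dots,S_m:E\rightrightarrows E$ be restrictive. For $\mathbf k=(k_1,\dots,k_m)\in K^m$, put*
$$F_{\mathbf k}=\{x\in E:x\in k_iS_i(x)\text{ for }i=1,\dots,m\}.$$
*Then $F_{\mathbf k}$ is bounded for $\mu^m$-almost every $\mathbf k$. More precisely, for every $t>0$, we have $F_{\mathbf k}\subseteq B(o,t)$ outside a set of measure at most $A_2e^{-\kappa t/n^2}$. The constant $A_2$ depends only on $E$ and the constants $t_0$ of the mappings $S_i$.*

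*Proof* We may assume that $m=m_0$ and that one $t_0$ serves for all the $S_i$. Let $D_{i,x}$ be the sets given by Definition 4.1, and let $\Gamma$ be a maximal $1$-separated subset of $E$. For $x\in\Gamma$, consider the closed set
$$\Omega_x=\{\mathbf k\in K^m:d(k_i^{-1}x,D_{i,x})\le1\text{ for }i=1,\dots,m\},$$
which is understood to be empty if some $D_{i,x}$ is empty.

Suppose that $x'\in F_{\mathbf k}$ and $d(o,x')>t$. Choose $x\in\Gamma$ with $d(x,x')\le1$. Then $k_i^{-1}x'\in D_{i,x}$ for all $i$. Hence $\mathbf k\in\Omega_x$ and $d(o,x)>t-1$.

If $\Omega_x\ne\emptyset$, then $\delta(D_{i,x})\le t_0+\eta d(o,x)$ for all $i$. The measure $\mu$ is invariant under inversion. So Theorem 3.2(i) and independence give
$$\mu^m(\Omega_x)\le c\,\exp\big(m_0\beta\eta\, d(o,x)-m_0\beta R(x)\big),\qquad c=\big(A_1e^{\beta(1+t_0)}\big)^{m_0}.$$
We have $m_0\beta\eta\le\kappa/n$ and $\frac1{n-2}-\frac1n\ge\frac2{n^2}$. By (2.1), it follows that
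$$\mu^m(\Omega_x)\le c\,e^{-\omega(x)-2\kappa d(o,x)/n^2}.$$
Consequently,
$$\sum_{x\in\Gamma,\ d(o,x)>t-1}\mu^m(\Omega_x)\le c\,e^{-\kappa(t-1)/n^2}\sum_{x\in\Gamma}e^{-\omega(x)-\kappa d(o,x)/n^2}.$$
The open balls of radius $1/2$ about the points of $\Gamma$ are disjoint and have equal volumes, and $\omega$ is Lipschitz. Hence the last sum is finite by (2.2). This proves the estimate, and letting $t\to\infty$ proves the first assertion. $\square$

We can now solve AGVQEP with no assumption on the behavior of $\psi$ or $C$ at infinity.

**Theorem 4.2** *Let $E$ be irreducible of higher rank, let $m\ge256n$, and let $S_1,\dots,S_m$ be restrictive. Then almost every $\mathbf k\in K^m$ has the following property. AGVQEP has a solution for all $W,\psi,C,H$ such that*

- (i) *(A1)–(A4) hold;*
- (ii) *$H(x)\subseteq\bigcap_{i=1}^mk_iS_i(x)$ for each $x\in E$;*
- (iii) *some bounded set meets $H(x)$ for each $x\in E$.*

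*Proof* By Theorem 4.1, we may assume that $F_{\mathbf k}$ lies in a closed ball $Z$. Given a finite set $N$, let $E_N$ be a closed ball containing $N$ and the bounded set in (iii). If $x\in E_N\setminus Z$, then $x\notin H(x)$ by (ii), and $E_N\cap H(x)\ne\emptyset$ by (iii). So Lemma 2.1 applies. $\square$

Condition (iii) holds, for example, if $o\in H(x)$ for all $x$. For fixed constraints it is automatic.

**Corollary 4.1** *Let $E$ be irreducible of higher rank, let $m\ge256n$, and let $D_1,\dots,D_m$ be proper closed convex sets. For almost every $\mathbf k\in K^m$, the set $F_{\mathbf k}=\bigcap_ik_iD_i$ is compact, possibly empty, and the following statements hold.*

(i) *Every AGVQEP that satisfies (A1)–(A4), with $H(x)\subseteq F_{\mathbf k}$ for all $x$, has a solution.*

(ii) *Let $F_{\mathbf k}\neq\emptyset$, and let $f:E\times E\to\mathbb R$ satisfy $f(x,x)\ge0$ for all $x$. If the sets $\{y:f(x,y)<0\}$ are convex and the sets $\{x:f(x,y)\ge0\}$ are closed, then SEP on $F_{\mathbf k}$ has a solution.*

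*Proof* Compactness and (i) follow from Theorems 4.1 and 4.2 with $S_i\equiv D_i$. For (ii), take $W=\mathbb R$, $C\equiv(-\infty,0)$, $\psi(x,y)=\{f(x,y)\}$ and $H\equiv F_{\mathbf k}$. $\square$

**Remark 4.2** The exceptional null set depends only on the constraints. Outside it, the coercivity condition of [6, Corollary 3.2] holds for all the above problems at once.

The linear order of $256n$ is optimal in general. In Remark 3.3, any $q-1$ rotated copies of $E_v$ contain all positive definite planes in some subspace $\mathbb R^2\oplus\mathbb Rv'$ with $0\ne v'\in\mathbb R^q$. These planes form an unbounded set. Hence at least $q=n/2$ constraints are needed in that space.

The next theorem shows that this phenomenon characterizes the spaces under consideration.

**Theorem 4.3** *For a symmetric Hadamard manifold $E$ of positive dimension, the following statements are equivalent.*

- (i) *$E$ is irreducible of higher rank.*
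- (ii) *There is $m$ such that, for all proper closed convex sets $D_1,\dots,D_m$, the set $\bigcap_ik_iD_i$ is compact for almost every $\mathbf k\in K^m$.*
- (iii) *There is $m$ such that, for all proper closed convex sets $D_1,\dots,D_m$ containing $o$ and almost every $\mathbf k\in K^m$, each AGVQEP with $H\equiv\bigcap_ik_iD_i$ that satisfies (A2)–(A4) has a solution.*

*Proof* Corollary 4.1 shows that (i) implies (ii). A constant mapping with a nonempty closed convex value satisfies (A1), so Lemma 2.1 shows that (ii) implies (iii).

Suppose that (i) fails. We first find a proper closed convex set $D$, a ray $c$ from $o$, and a neighborhood $U$ of the identity in $K$, such that $kD$ contains $c$ for all $k\in U$. We count the Euclidean part of the de Rham decomposition as one factor and distinguish two cases.

*Case I.* $E$ has at least two factors. Then the connected group $K$ preserves a nontrivial splitting $E=E_1\times E_2$. Writing $o=(o_1,o_2)$, we take $D=\{o_1\}\times E_2$, any ray $c$ in $D$ from $o$, and $U=K$.

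*Case II.* $E$ is Euclidean, or is a rank one space of noncompact type. Then some closed convex set $D$ has a closed hemisphere as its ideal boundary. In the Euclidean case, a half-space will do. In the other case, we use Anderson's theorem [11] that, under pinched negative curvature, every closed subset of the sphere at infinity is the ideal boundary of a closed convex set. Replacing $D$ by a closed metric neighborhood, we may assume that $o\in D$. Then $D$ is proper and contains all rays from $o$ with directions in the hemisphere. We take the ray $c$ through its pole and a sufficiently small $U$.

Now let $m$ be arbitrary, let $D_i=D$ for all $i$, and let $\mathbf k\in U^m$. The Busemann function $b$ of $c$ is convex and continuous, and it tends to $-\infty$ along $c$. Hence it has no minimum on $\bigcap_ik_iD$. The data $W=\mathbb R$, $C\equiv(-\infty,0)$ and $\psi(x,y)=\{b(y)-b(x)\}$ satisfy (A2)–(A4) and give an AGVQEP without solutions. Since $\mu^m(U^m)>0$, statement (iii) fails. $\square$

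## 5 Mixed variational inequality problem

In this section, the feasible set is all of $E$, and the randomness lies in the convex term. Given a vector field $\sigma$ and a function $\Phi:E\to\mathbb R$, MVIP asks for $\hat x\in E$ such that
$$\langle\sigma(\hat x),\exp_{\hat x}^{-1}y\rangle+\Phi(y)-\Phi(\hat x)\ge0,\quad\forall y\in E. \tag{5.1}$$

**Theorem 5.1** *Let $E$ be irreducible of higher rank, and let $\varphi:E\to\mathbb R$ be convex and nonconstant. Suppose that one of the following conditions holds:*

- (i)₁ *$L(\varphi)=+\infty$ and $m\ge256n$;*
- (i)₂ *$L(\varphi)<+\infty$ and $m\ge256n(1+256n^2)$.*

*Then, for almost every $\mathbf k\in K^m$, the function $\Phi(x)=\sum_{i=1}^m\varphi(k_i^{-1}x)$ satisfies*
$$\liminf_{d(o,x)\to\infty}\frac{\Phi(x)}{d(o,x)}\ge L(\varphi). \tag{5.2}$$
*For these $\mathbf k$, MVIP has a solution for every continuous vector field $\sigma$ with*
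$$\limsup_{d(o,x)\to\infty}\frac{\langle\sigma(x),\exp_x^{-1}o\rangle}{d(o,x)}<L(\varphi). \tag{5.3}$$

*Proof* Define
$$S(x)=\{y\in E:\varphi(y)\le\overline\varphi(\eta d(o,x))-1\}.$$
This mapping is restrictive, with $t_0=\eta$ and $D_x=\{\varphi\le\overline\varphi(\eta+\eta d(o,x))-1\}$. Apply Theorem 4.1 to each set of $m_0$ indices. For almost every $\mathbf k$ and all $x$ outside a bounded set, at most $m_0-1$ indices $i$ then satisfy $k_i^{-1}x\in S(x)$. So at least $m-m_0+1$ terms of $\Phi(x)$ exceed $\overline\varphi(\eta d(o,x))-1$.

Let $l_0$ be the norm of a subgradient of $\varphi$ at $o$, which exists by [6, Lemma 2.4]. Then $l_0$ is finite, $l_0\le L(\varphi)$, and every term of $\Phi(x)$ is at least $\varphi(o)-l_0d(o,x)$. By (3.3), the left side of (5.2) is at least
$$(m-m_0+1)\eta L(\varphi)-(m_0-1)l_0 .$$
Under (i)₁, this equals $+\infty$. Under (i)₂, we have $(m-m_0+1)\eta\ge m_0$, so it is at least $L(\varphi)$. This proves (5.2).

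By (5.2) and (5.3), there is $t>0$ such that
$$\langle\sigma(x),\exp_x^{-1}o\rangle+\Phi(o)-\Phi(x)<0\quad\text{whenever }d(o,x)\ge t. \tag{5.4}$$
We now follow the fixed point argument of Németh [3], with a proximal mapping in place of the projection. For $z\in E$, let $J(z)$ be the unique minimizer of $\Phi+\frac12d(\cdot,z)^2$ on $B=B(o,t)$. The mapping $J$ is nonexpansive (see [22, Section 2.2]). By Brouwer's theorem, the self-mapping $x\mapsto J(\exp_x(-\sigma(x)))$ of $B$ has a fixed point $\hat x$.

For $z=\exp_{\hat x}(-\sigma(\hat x))$, the gradient of $\frac12d(\cdot,z)^2$ at $\hat x$ is $\sigma(\hat x)$. Minimality along the geodesic from $\hat x$ to $y$, together with the convexity of $\Phi$, therefore gives the inequality in (5.1) for all $y\in B$. Taking $y=o$ and using (5.4), we see that $d(o,\hat x)<t$.

Finally, let $y\in E$ be arbitrary. For small $\tau>0$, the point $y_\tau=\exp_{\hat x}(\tau\exp_{\hat x}^{-1}y)$ lies in $B$. Hence
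$$\begin{aligned}
0&\le\tau\langle\sigma(\hat x),\exp_{\hat x}^{-1}y\rangle+\Phi(y_\tau)-\Phi(\hat x)\\
&\le\tau\big(\langle\sigma(\hat x),\exp_{\hat x}^{-1}y\rangle+\Phi(y)-\Phi(\hat x)\big),
\end{aligned}$$
and $\hat x$ solves MVIP. $\square$

**Remark 5.1** Theorem 5.1 compares with earlier results as follows.

- (a) Under (i)₁, condition (5.3) holds for every bounded vector field. It also holds for every monotone one, since then $\langle\sigma(x),\exp_x^{-1}o\rangle\le\|\sigma(o)\|d(o,x)$. For the random terms $\Phi$ considered here, these fields need not satisfy the coercivity condition of [6, Corollary 4.2].
- (b) The convexity of $y\mapsto\langle\sigma(x),\exp_x^{-1}y\rangle+\Phi(y)$, assumed in [6, Section 4], is not required.
- (c) For $\sigma=0$, the theorem gives a sample size, depending only on $E$, from which the empirical mean of any randomly rotated convex loss almost surely has a minimizer. The results of [17, 18] give much smaller thresholds, but for particular losses.

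## 6 Conclusions

In an irreducible symmetric space of noncompact type and higher rank, convex functions satisfy a Harnack inequality, and every proper closed convex set has a smaller volume growth rate than the space itself. As a result, a number of independently rotated proper closed convex constraints that is linear in the dimension almost surely supplies the coercivity needed to solve AGVQEP. No other symmetric Hadamard manifold has this property.

The constant $256$ has not been optimized. We have not determined the least number of constraints for an individual space, such as the unimodular positive definite matrices, and our results do not cover nonsymmetric Hadamard manifolds.

## References

1. Fan, K: A minimax inequality and applications. In: Shisha, O (ed.) Inequalities, vol. III, pp. 103-113. Academic Press, New York (1972)
2. Blum, E, Oettli, W: From optimization and variational inequalities to equilibrium problems. Math. Stud. **63**, 123-145 (1994)
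3. Németh, SZ: Variational inequalities on Hadamard manifolds. Nonlinear Anal. **52**, 1491-1498 (2003)
4. Colao, V, López, G, Marino, G, Martín-Márquez, V: Equilibrium problems in Hadamard manifolds. J. Math. Anal. Appl. **388**, 61-77 (2012)
5. Batista, EEA, Bento, GC, Ferreira, OP: An existence result for the generalized vector equilibrium problem on Hadamard manifolds. J. Optim. Theory Appl. **167**, 550-557 (2015)
6. Lu, H, Wang, Z: Abstract generalized vector quasi-equilibrium problems in noncompact Hadamard manifolds. J. Inequal. Appl. **2017** (2017)
7. Bento, GC, Cruz Neto, JX, Melo, ÍDL: Combinatorial convexity in Hadamard manifolds: existence for equilibrium problems. J. Optim. Theory Appl. **195**, 1087-1105 (2022)
8. Kohsaka, F: Sion's minimax theorem and the proximal point algorithm in Hadamard spaces. arXiv:2605.00728 (2026)
9. Kristály, A, Li, C, López-Acedo, G, Nicolae, A: What do 'convexities' imply on Hadamard manifolds? J. Optim. Theory Appl. **170**, 1068-1074 (2016)
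10. Wendel, JG: A problem in geometric probability. Math. Scand. **11**, 109-111 (1962)
11. Anderson, MT: The Dirichlet problem at infinity for manifolds of negative curvature. J. Differ. Geom. **18**, 701-721 (1983)
12. Kleiner, B, Leeb, B: Rigidity of invariant convex sets in symmetric spaces. Invent. Math. **163**, 657-676 (2006)
13. Quint, JF: Groupes convexes cocompacts en rang supérieur. Geom. Dedic. **113**, 1-19 (2005)
14. Leuzinger, E: Kazhdan's property (T), $L^2$-spectrum and isoperimetric inequalities for locally symmetric spaces. Comment. Math. Helv. **78**, 116-133 (2003)
15. Kapovich, M, Leeb, B, Millson, J: Convex functions on symmetric spaces, side lengths of polygons and the stability inequalities for weighted configurations at infinity. J. Differ. Geom. **81**, 297-354 (2009)
16. Hirai, H: Convex analysis on Hadamard spaces and scaling problems. arXiv:2203.03193 (2022)
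17. Auderset, C, Mazza, C, Ruh, EA: Angular Gaussian and Cauchy estimation. J. Multivar. Anal. **93**, 180-197 (2005)
18. Derksen, H, Makam, V: Maximum likelihood estimation for matrix normal models via quiver representations. SIAM J. Appl. Algebra Geom. **5**, 338-365 (2021)
19. Bott, R, Samelson, H: Applications of the theory of Morse to symmetric spaces. Am. J. Math. **80**, 964-1029 (1958)
20. Gindikin, SG, Karpelevich, FI: Plancherel measure for symmetric Riemannian spaces of non-positive curvature. Dokl. Akad. Nauk SSSR **145**, 252-255 (1962)
21. Bridson, M, Haefliger, A: Metric Spaces of Non-positive Curvature. Springer, Berlin (1999)
22. Bačák, M: Convex Analysis and Optimization in Hadamard Spaces. De Gruyter, Berlin (2014)
23. Helgason, S: Differential Geometry, Lie Groups, and Symmetric Spaces. Academic Press, New York (1978)
24. Helgason, S: Groups and Geometric Analysis. Academic Press, Orlando (1984)
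25. Knapp, AW: Lie Groups Beyond an Introduction, 2nd edn. Birkhäuser, Boston (2002)
26. Bourbaki, N: Lie Groups and Lie Algebras, Chapters 4-6. Springer, Berlin (2002)
27. Steinberg, R: Finite reflection groups. Trans. Am. Math. Soc. **91**, 493-504 (1959)
28. Szarek, SJ: On the best constants in the Khinchin inequality. Stud. Math. **58**, 197-208 (1976)
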